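# The Limits of Transition Fairness for Weak Memory Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulla, Atig, Godbole, Krishna and Vahanwala reduce the verification of ω-regular properties under weak memory to reachability, and show that all large bounds on the memory state give the same verdict. To go beyond repeated reachability, they strengthen transition fairness to α-fairness. We determine what happens without this strengthening.

We keep their memory fairness, and consider stutter-insensitive ω-regular properties of one process in a two-process program with two single-writer locations. The memory model is TSO or PSO with store buffers, SRA, WRA, or FIFO consistency. Under α-fairness, verification is decidable in this setting. Under transition fairness there is a dichotomy: either a property receives the same verdict under both notions on every finite graph, and the known results carry over, or its verification is undecidable. In the second case the verdict need not stabilize as the bound grows, and can encode any unary context-sensitive language. Finally, when the property is part of the input, verification is undecidable even if α-fairness is imposed for all automata with at most f(n) states. Here n is the number of control states, and f is any function with f(n) ≥ 2n+1.

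## 1 Introduction

A liveness property of a concurrent program rarely holds on all runs, so verification must say which runs are fair. Under weak memory, this concerns both the scheduler and the propagation of writes. The classical assumption is *transition fairness*: every transition out of a configuration that recurs is itself taken infinitely often.

This is weaker than choosing transitions at random. Consider Fig. 1 and the property φ = ◇(one ∧ (¬top U two)), which asks for an iteration that takes both branches. It holds with probability 1. However, the run that alternates between taking only the first branch and taking only the second is transition-fair and violates φ.

```
while (true) {
  top: if (*) { one: skip; }
  mid: if (*) { two: skip; }
}
```

*Fig. 1. Transition fairness does not force a combination of choices.*

On finite-state systems the discrepancy causes no algorithmic trouble, since both verdicts are computable. We show that under weak memory it marks the boundary of decidability.

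### 1.1 Preliminaries: Fairness and Verification

Abdulla et al. [1,2] call a configuration *plain* if no write is pending. Their memory fairness requires plain configurations to recur. In [2] they combine it with transition fairness and obtain two results for termination and repeated reachability. Verification reduces to reachability, and there is a *cutoff* N₀ such that every bound N ≥ N₀ on the size of configurations gives the unbounded verdict.

In [1] they extend both results to stutter-insensitive ω-regular properties. For this they assume *α-fairness*, which is transition fairness in the product with every deterministic finite automaton. They explain why their product construction needs this assumption. That leaves open whether another method could give a reduction or a cutoff under the original fairness notion, or under an intermediate one.

### 1.2 Our Contributions

Call a property *fragile* if it holds almost surely on some finite graph in which a transition-fair run violates it, and *stable* otherwise. Thus φ is fragile, while repeated reachability is stable. Our results hold for the programs and machines of Sec. 2, where verification under α-fairness is decidable.

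**Dichotomy.** For stable properties, transition fairness can replace α-fairness. For *every* fixed fragile property, verification under transition fairness and memory fairness is undecidable (Thm. 1). In particular, it does not reduce to control state reachability under TSO, PSO, SRA or WRA, which is decidable [5,8]. The same dichotomy holds if fairness is imposed on paths of any fixed length k.

**No cutoff.** For every fragile property and every unary context-sensitive set S, some program satisfies the property under transition fairness at size bound 6i+4 exactly when i ∈ S (Thm. 2).

**Fragments of α-fairness.** Restricting α-fairness to automata with at most f(n) ≥ 2n+1 states makes verification undecidable, however fast f grows (Thm. 3). Here the property is part of the input.

The first two results rest on one observation. A transition-fair run that keeps returning to a plain configuration must visit all configurations reachable from it. It can therefore avoid a pattern only if each of these configurations is also reachable without the pattern. This is an inclusion between reachability sets, which is harder than reachability.

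**Structure of the Paper.** Sec. 2 gives the model and Sec. 3 the positive results. Sec. 4 develops the subroutines used for the lower bounds in Secs. 5 and 6. Sec. 7 discusses related work and Sec. 8 concludes.

## 2 Modeling

### 2.1 Relay Programs and Machines

A *relay program* has two processes and two locations. Process p₀ writes only x and reads only y. Process p₁ writes only y and reads only x. Each process is a finite automaton whose transitions skip, write a value, or read a specified value. A read blocks until its value is available.

A *control state* is a pair of process states. The states of p₀ carry labels from a finite alphabet Σ. A *property* is a stutter-insensitive ω-regular language over Σ.

**Definition 1 (Relay Machine).** In a relay machine, each memory state determines two nonempty words of values, the *queues* X and Y. Both are initially 0. The actions on x are as follows, and those on y are symmetric.

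- Writing d appends d to X.
- Reading d is enabled iff X begins with d. It leaves the queues unchanged.
- A *drop* is a silent step that deletes the first j letters of X, where 1 ≤ j < |X|. A *stepping* machine allows only j = 1, and a *jumping* machine allows every such j.

Each enabled action has a unique outcome. The *size* of a state is |X|+|Y|, and the state is *plain* if its size is 2. We require finitely many states of each size, and:

**Forgetfulness.** If two states have the same queues, then a sequence of actions that deletes all letters initially present leads from both to the same state.

A *configuration* consists of a control state and a memory state. Adding a silent self-loop to every configuration affects none of our proofs.

### 2.2 Instantiation

Transition fairness depends on exactly what a configuration records. Forgetfulness allows for the bookkeeping of particular models.

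**TSO and PSO.** We use the usual store-buffer semantics [5]. Here X is the value of x in memory followed by the buffer of p₀, and similarly for Y. A flush is a drop of one letter. The queues are the whole memory state, so this is a stepping relay machine.

**SRA, WRA and FIFO.** We use the propagation units of [1, Secs. 2.3 and 3.2], and count a write and any fence compiled before it as one action. The messages to x that survive garbage collection are the last one seen by p₁ and all later ones. Their values form X. Only the first can be read, and a silent update is a drop of arbitrary length.

The state may also contain fence declarations and an order between the two chains of messages. We identify isomorphic states and keep only the latest fence of each process, which is all that the rules need. This leaves finitely many states of each size.

For forgetfulness, note that a node is only ever placed above older nodes. Once the old messages are deleted, the old fences have no message below them and are collected too. The flags of the surviving nodes, and the order among them, are determined by the actions performed. These are therefore jumping relay machines.

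## 3 Fairness for Verification

### 3.1 Fairness Notions

Graphs are countable, rooted and vertex-labeled. A *run* is an infinite path from the root. A *BSCC* is a bottom strongly connected component with at least one edge.

**Definition 2 (Fairness).** A run is *k-fair* if every path of length at most k that starts in a vertex visited infinitely often is traversed infinitely often. Transition fairness is 1-fairness. A run of a program is *α-fair* if it is transition-fair in the product with every deterministic finite automaton reading control states.

For finite N, the *N-bounded machine* retains only configurations of size at most N. We write P ⊨(k,N) L if all k-fair runs of P on this machine satisfy L. We write P ⊨(k,∞) L if all k-fair runs of the unrestricted machine that are *repeatedly plain*, i.e. plain infinitely often, satisfy L. The notation P ⊨(α,N) L is analogous.

Each run considered here visits some configuration infinitely often. By transition fairness, it then visits every vertex of a BSCC infinitely often.

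**Definition 3 (Fragile Properties).** A property L is *fragile* if there is a finite graph without dead ends in which a random walk satisfies L almost surely, but some transition-fair run violates L. Otherwise L is *stable*.

### 3.2 Forcing Loops

Fix a deterministic Muller automaton 𝒜 for L, with state set Q. Let s be a reachable vertex in a BSCC of a graph K. Call s *good* if every reachable BSCC of K × 𝒜 that contains a vertex over s has an accepting set of automaton states. In a finite graph without dead ends, L holds almost surely iff all such vertices s are good.

The next lemma uses a known argument, see [13] and [14, Prop. 2.6].

**Lemma 1.** *The following are equivalent, where (4) applies when K is the graph of a program.*

1. *s is good.*
2. *There is a nonempty loop u at s such that every run traversing u infinitely often satisfies L.*
3. *Every run that visits s infinitely often and is k-fair for all k satisfies L.*
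4. *Every α-fair run that visits s infinitely often satisfies L.*

*Proof.* Call q ∈ Q *settled* if (s,q) lies in a BSCC of the product. Every path from s extends to a loop, and Q is finite. Hence from every q some loop leads to a settled state. Loops keep settled states in their components. Treating the starting states one after another and concatenating, we obtain one loop u₁ that leads every state to a settled state.

Likewise, for any finite set E of edges in these components, there is a loop u₂ that, from each settled state, traverses all edges of E in its component. Choose E to meet every automaton state of each component, and put u = u₁u₂. A run traversing u infinitely often ends in one of the components, and sees exactly its automaton states infinitely often. So (1) implies (2), which implies (3).

An α-fair run is transition-fair in K × 𝒜. If it visits s infinitely often, it covers a BSCC over s. So (1) implies (4).

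Suppose s is not good. Enter a rejecting component at a vertex over s, and then traverse each of the countably many loops at s infinitely often. This run violates L and is k-fair for all k. It is also α-fair, because u₁ and u₂ can be constructed for any automaton and any edge of a BSCC over s. So (3) and (4) fail. ∎

**Proposition 1.** *On every relay machine, P ⊨(α,∞) L is decidable, given a relay program P and a property L.*

*Proof.* We apply the algorithm of [1]. Since L is stutter-insensitive, we may choose 𝒜 to ignore repeated labels. The product is then the graph of a relay program in which p₀ stores the state of 𝒜. By Lemma 1, we must check that its reachable BSCCs are accepting.

Projecting memory states to their queues has finite fibers, and every path lifts. So the projection preserves the sets of automaton states of reachable BSCCs. Splitting long drops into single ones preserves them too. We may therefore assume that the machine is TSO.

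Drops lead from every configuration to a plain one without changing the automaton state. Hence the check only needs reachability between plain configurations, which is decidable [5]. ∎

### 3.3 Stable Properties

**Lemma 2.** *Suppose s is good, but a transition-fair run ρ visiting s infinitely often violates L. Then L is fragile. Moreover, it has a witness consisting of a possibly empty simple path leading into a strongly connected graph.*

*Proof.* The *profile* of a path records, for each starting state of 𝒜, the state reached and the set of states entered. There are finitely many profiles. For a vertex z in the BSCC of s, let In(z) be the set of profiles of paths from s to z. Merge vertices with equal labels and equal sets In(z). The result H is finite and strongly connected.

By induction on length, every path of H from [s] to [z] has its profile in In(z). Thus the loops at [s] and at s have the same profiles. These profiles determine which states are settled, and the automaton states of their components.

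Prefix H with a fresh path that copies ρ up to its first visit to s. Every automaton state with which [s] is now reached is one with which s is reached in K. So [s] is good, and L holds almost surely. The image of ρ takes every edge of H infinitely often and violates L. ∎

**Proposition 2.** *If L is stable, then P ⊨(k,N) L iff P ⊨(α,N) L, for all P, all k ≥ 1 and all N ≤ ∞.*

*Proof.* Take a violating run of either kind. Let s be a configuration that it visits infinitely often, chosen plain if N = ∞. Then s is not good, by Lemma 1 if the run is α-fair and by Lemma 2 if it is k-fair. Lemma 1 now gives a violating run of the other kind that visits s infinitely often. ∎

## 4 Channel Subroutines

Our programs use the values 0, ⋆, a marker ♯, and finitely many *tokens*. A *symbol* is a token or ♯. To *send* a symbol a, a process writes a and then 0. To *receive* it, a process reads a and then 0.

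Process p₁ always has the same form. From its idle state it receives any symbol, sends it back, and becomes idle again. When idle, or between the two reads, it may instead read ⋆. It then writes ⋆, reads 0, writes 0, and becomes idle.

### 4.1 Resets

In a *handshake*, p₀ writes ⋆, reads ⋆, writes 0 and reads 0. A *reset* is two consecutive handshakes. Process p₀ never interrupts a reset and writes ⋆ nowhere else.

**Lemma 3.** *Under any bound N ≥ 3, a reset can always be completed. Every reset ends with p₁ idle and the memory in the same plain state η.*

*Proof.* Inductively, when a handshake starts, neither queue contains ⋆ and p₁ is not answering a handshake. To complete it, shorten both queues to one letter before every instruction. Then p₁ can finish any pending send and answer ⋆, and the size never has to rise above 3.

In any completion, each process reads the 0 that follows ⋆, which is the last letter of its queue. So the handshake ends with X = Y = 0 and p₁ idle. From there, the second handshake admits just one sequence of actions, and this sequence deletes both initial letters. Forgetfulness gives the claim. ∎

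### 4.2 Passes

A *routine* is code for p₀ that starts with memory η and p₁ idle. It sends a word of tokens, its first *batch*, and then performs passes. A *pass* sends ♯, then receives and sends tokens under finite control, and ends by receiving ♯. The tokens that it sends form the next batch.

For w = a₁…aₙ, let κ(w) denote the situation in which p₁ is idle, X = 0a₁0…aₙ0 and Y = 0. Its size is 2n+2.

**Lemma 4.** *Suppose p₀ is about to start a pass, and its latest batch is w.*

*(a) If the pass completes, it receives a subword of w, and all letters now in the queues are deleted.*

*(b) The present queues and state of p₁ can be reached from κ(w) by drops and steps of p₁, without exceeding the size of κ(w).*

*(c) From κ(w), the pass can receive all of w and end in κ(w′), where w′ is the batch it sends. Every drop can be immediately followed by a read. If the tokens sent never outnumber those received by more than d ≥ 0, the size stays at most 2|w|+4+2d.*

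*Proof.* (a) Successive receives read different occurrences of symbols, since a 0 is read between them. So the sequence received by p₀ is a subword of the sequence it sent. After j passes both sequences contain exactly j markers, which must correspond in order. Hence the pass receives a subword of w. Both processes have read its marker, so all older letters are gone.

(b) While sending the first batch, p₀ reads nothing, so all other steps can be postponed until it has finished.

Otherwise w was sent in a pass. Consider the 0 following the marker of that pass in X, and the 0 following its echo in Y. Everything before these two zeros has been deleted. Starting from κ(w), repeat in order the deletions from these zeros onward, and the steps that p₁ took after echoing the marker. These steps are enabled, because appending letters to X earlier disables nothing. The size bound holds because p₁ writes two letters only after two deletions from X.

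(c) After p₀ has sent ♯, let p₁ relay everything, and then let p₀ finish the pass. Drop one letter just before each read. ∎

For a routine R, let Out_N(R) be the set of pairs (state of p₁, memory state) that can occur under bound N while p₀ stands at the exit of R. This set is closed under drops and steps of p₁ that respect the bound.

A *copy pass* sends one token c for each c received. A *generator* is a routine that ends with a copy pass, and whose batch before this pass always has the form cⁿ. Under a given bound, it *offers* n if it can reach the copy pass with batch cⁿ. It offers n *cleanly* if it can do so in κ(cⁿ).

**Lemma 5.** *Let A and B be generators, and fix N ≤ ∞.*

*(a) If B cleanly offers every number that A offers, then Out_N(A) ⊆ Out_N(B).*

*(b) If A cleanly offers some n with 2n+4 ≤ N, and B offers only smaller numbers, then Out_N(A) ⊈ Out_N(B).*

*Proof.* (a) Take a path through A. By Lemma 4(b), B can reach its copy pass with the same queues and the same state of p₁ as this path has. Now repeat the remaining actions of the path. By Lemma 4(a) and forgetfulness, they lead to the same memory state.

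(b) By Lemma 4(c), A can exit with n occurrences of c in X. By Lemma 4(a), B cannot. ∎

### 4.3 Counter Machines

Let M be a deterministic counter machine started with all counters zero. Its *peak* T(M) ≤ ∞ is the supremum of the sum of its counters along its run. Finiteness of the peak is undecidable: with an added step counter, it is equivalent to halting.

We use the budget technique of [6,10]. The routine Sim(M) has an empty first batch and proceeds in *attempts*. An attempt with *budget* t starts with the batch bᵗ and simulates M from its initial state, using one pass per instruction. Counter j is represented by the number of tokens j. A pass sends back each token it receives, with these exceptions:

- An increment of j turns the first b into j.
- A test-and-decrement of j turns the first j into b. If no j arrives, it takes the zero branch.

If an increment receives no b, the attempt *overflows*. One more pass then sends an extra b, followed by one b for each token received, and a new attempt starts.

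**Lemma 6.** *No batch of Sim(M) has more than T(M) tokens. If no token is lost, the successive budgets are 0, 1, 2, …. They grow forever if T(M) = ∞. If M halts, the lossless simulation reaches the halting state with exactly T(M) tokens.*

*Proof.* Batches grow only after an overflow. Suppose an attempt with budget t ≤ T(M) overflows. If it lost a token, the next budget is at most t. Otherwise its simulation was exact, so M reaches the sum t+1, and t+1 ≤ T(M). For the remaining claims, a lossless attempt overflows exactly when t < T(M). ∎

## 5 Lower Bounds for Transition Fairness

### 5.1 From Inclusion to Verification

Any fragile property can be made to compare two routines.

**Proposition 3.** *Fix a fragile property L and k ≥ 1. From routines A and B one can compute a relay program P such that, on every relay machine and for all 3 ≤ N ≤ ∞,*

> P ⊨(k,N) L  iff  Out_N(A) ⊈ Out_N(B).

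*Proof.* By Lemma 2, L has a finite witness G consisting of a path leading into a strongly connected graph H. Let ρ be a transition-fair run of G that violates L. Lemma 1 gives a loop u = z₀z₁…z_r at a vertex s = z₀ = z_r of H such that every run traversing u infinitely often satisfies L.

*The program.* A *station* is a chain of k skip steps, entered only at its first state and left only at its last. Process p₀ has a station Home(z) for each vertex z of G, and a *corridor* of stations Cor(0), …, Cor(r). They are connected as follows.

1. A skip leads from Home(z) to Home(z′) for each edge z → z′, and from Cor(i) to Cor(i+1) for each i < r. These steps are called *moves*.
2. A copy of A leads from Home(z₀) to Cor(0). For each i, a copy of B leads from Home(zᵢ) to Cor(i). The exit of each copy is the first state of its target station.
3. From the last state of each station, and from each non-exit state of a routine, a reset leads to Home(z), where z is the current vertex.

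The current vertex is z in Home(z) and zᵢ in Cor(i), and only moves change it. Each state carries the label of its vertex. The program begins with a reset leading to the home station of the root.

In a home station, the memory is η and p₁ is idle. Let h_z be the configuration at the last state of Home(z). By Lemma 3, every reachable configuration with vertex z can reach h_z without a move. Hence the set D of configurations reachable from h_s is the only reachable BSCC.

*Suppose ξ ∈ Out_N(A) ∖ Out_N(B).* Let γ consist of ξ and the first state of Cor(r). Then γ ∈ D, so every run under consideration visits both h_s and γ infinitely often.

At a visit to γ, consider the last time p₀ entered the corridor from a routine. Since then p₀ has only skipped. If that routine were B, then ξ would lie in Out_N(B). So it was A, and the moves since then spell u. The moves of the run therefore form a run of G that traverses u infinitely often. By stutter-insensitivity, L holds.

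*Suppose Out_N(A) ⊆ Out_N(B).* We claim that every γ ∈ D with vertex z is reachable from h_z without a move. Take a path from h_s to γ. If it contains no move, we are done. Otherwise it suffices to reach the configuration just after its last move, which is at the first state of a station.

- If the station is Home(z), a reset from h_z reaches this configuration.
- If it is Cor(i), the state of p₁ and the memory form a pair in Out_N(A) ∪ Out_N(B) = Out_N(B). So the copy of B from Home(zᵢ) reaches it.

This proves the claim. A path of length at most k in D contains at most one move. By the claim, it extends to an *excursion* from some h_z to some h_z′ with no additional moves.

List the paths of length at most k in D so that each appears infinitely often. We build a run whose moves follow ρ. For each listed path in turn, follow ρ through the home stations until it is at the starting vertex of the excursion. If the excursion contains a move, continue until ρ is about to take that edge. This happens because ρ takes every edge of H infinitely often. Then perform the excursion.

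The resulting run is k-fair and repeatedly plain. Its trace is a stuttering of the trace of ρ, so it violates L. ∎

### 5.2 The Dichotomy

**Theorem 1 (Dichotomy).** *Fix a relay machine, a stutter-insensitive ω-regular property L, and k ≥ 1. Whether a given relay program P satisfies P ⊨(k,∞) L is decidable if L is stable, and undecidable if L is fragile.*

*Proof.* The stable case follows from Props. 1 and 2.

Let L be fragile and M a counter machine. Generator A sends cⁿ for an arbitrary n and performs the copy pass. Generator B runs Sim(M). At the start of any attempt, it may instead rename all tokens to c in one pass, and then perform the copy pass.

Generator A cleanly offers every number. By Lemmas 4(c) and 6, so does B if T(M) = ∞, and otherwise B offers nothing above T(M). By Lemma 5 and Prop. 3, the resulting program satisfies P ⊨(k,∞) L iff T(M) is finite. ∎

### 5.3 Failure of the Cutoff

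**Theorem 2 (No Cutoff).** *Let L be fragile and k ≥ 1. Let S be a set of positive integers such that {1ⁱ : i ∈ S} is context-sensitive. There is a relay program P such that, on every relay machine and for all i ≥ 1,*

> P ⊨(k, 6i+4) L  iff  i ∈ S.

*Proof.* Take a nondeterministic linear bounded automaton for S that uses only its input cells. Its initialization and its steps are letter-to-letter finite transductions. Each can be performed by a pass that sends one token after each token received and blocks on a wrong guess.

Both generators begin by sending bʲ for an arbitrary j. Their first pass sends one tape cell after every third b received. Generator B then renames the cells to c and performs the copy pass. Generator A first simulates the automaton on the cells for any number of steps. It then renames them to c, adds one extra c if the automaton has accepted, and performs the copy pass.

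Let N = 6i+4, and suppose the first pass receives j′ tokens. Just after p₀ has sent the first marker, these tokens and the marker are all in the queues or held by p₁. Apart from at most one that p₁ is relaying, each of these j′+1 symbols occupies two letters. So 2j′ ≤ N, and the tape has at most i cells.

Conversely, for each n ≤ i, the lossless execution with j = 3n fits within the bound by Lemma 4(c). Thus B offers exactly 0, …, i, each cleanly.

Generator A offers nothing above i+1. It offers i+1 only if the tape had i cells, none was lost afterwards, and the automaton accepted. This implies i ∈ S. If i ∈ S, then A does offer i+1 cleanly, since 2(i+1)+4 ≤ N. Lemma 5 and Prop. 3 complete the proof. ∎

Taking S to be the even numbers gives a program whose verdict changes infinitely often as the bound grows.

## 6 A Lower Bound for Fragments of α-Fairness

The proof of Lemma 1 needs fairness for only one automaton, the one for L. We now ask whether a large finite set of automata, chosen without knowing the property, can preserve decidability.

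**Definition 4.** Let f: ℕ → ℕ. A run of a program with n control states is *α_f-fair* if it is transition-fair in the product with every deterministic automaton that has at most f(n) states.

**Theorem 3 (Finite Fragments).** *Fix a relay machine and any function f, computable or not, with f(n) ≥ 2n+1. Given a relay program and a stutter-insensitive ω-regular property, it is undecidable whether all repeatedly plain α_f-fair runs satisfy the property.*

The proof is a diagonalization. We build programs in which fairness always leaves some pattern avoidable, but forces any pattern that the program computes.

### 6.1 The Programs

For a counter machine M, the program P_M begins with a reset leading to a state *start*. It then works in *rounds*, each beginning at *start*. A round executes the following routine.

1. Run Sim(M) until it reaches the halting state of M.
2. Perform a pass that, for each token received, visits a state labeled *tick* and sends c.
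3. Perform two copy passes.

On a stepping machine, a reset follows. Process p₀ is then in a state *last*, from which it may skip to a state *end*. From any state of the routine, and from *last* and *end*, it may reset and return to *start*. The states *start* and *end* have labels of their own. By inserting intermediate states, we ensure that every instruction changes the control state and is determined by its source and target.

By Lemma 3, only one reachable configuration σ has p₀ at *start*, and every reachable configuration can reach σ.

Let L(m,r) say that some round visits *end* after a number of ticks congruent to r modulo m. Ticks are counted as maximal blocks of the label *tick*, so this property is stutter-insensitive and ω-regular. In this section, *fair* means repeatedly plain and α_f-fair. Every fair run visits σ infinitely often.

**Lemma 7.** *If M halts and T(M) ≡ r (mod m), then every fair run of P_M satisfies L(m,r).*

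*Proof.* Put T = T(M).

*Jumping machines.* A lossless round reaches a configuration with p₀ at *end* and T occurrences of c in X. Every fair run visits this configuration. A round that reaches it has at least T ticks by Lemma 4(a), and at most T by Lemma 6.

*Stepping machines.* We use an automaton that remembers the last control state and one bit, and has a failure state. It has 2n+1 states. It recognizes a drop as a repetition of the control state. It fails if, while p₀ is inside the routine, a drop is not immediately followed by a read. It restarts whenever p₀ is at *start*.

By Lemma 4(c), a round can reach *end* without failure. Every fair run therefore contains such a round. During its routine there are at most as many drops as reads.

Each process reads nonzero values and zeros alternately, beginning with a nonzero value. So every read needs a drop of its own, and there is exactly one drop per read. No letter is skipped, and the round is lossless. It has T ticks by Lemma 6. ∎

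**Lemma 8.** *For every M, there are m ≥ 2 and r such that some fair run of P_M violates L(m,r).*

*Proof.* Let 𝒟 be the product of the finitely many automata of Def. 4. A *full path* is an initial part of a round, from σ to the first arrival at *last*. Two full paths are *interchangeable* if they end in the same configuration and induce the same map on the states of 𝒟.

We claim that there is a number β with the following property. For every m, there is a set of at most β residues modulo m such that every full path is interchangeable with one whose tick count has one of these residues.

On a stepping machine, all full paths end in the same configuration by Lemma 3. There are then finitely many classes of interchangeable paths, and the claim follows.

On a jumping machine, cut each full path where its first copy pass starts. By Lemma 4(b), both queues then alternate between c and 0. The *type* of the resulting prefix consists of its map on 𝒟, the state of p₁, and the first and last letters of both queues. For prefixes of the same type, write π ≤ π′ if each queue is at least as long after π′ as after π.

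If π ≤ π′, each queue of π′ arises from that of π by prepending an even number of letters. Any continuation of π to a full path can then be imitated after π′, by lengthening the first drop on each queue. The control states are the same throughout. By Lemma 4(a), the queues agree after the first copy pass. By forgetfulness, the memory states agree after the second. The two full paths are thus interchangeable, and the new one has the tick count of π′.

By Dickson's lemma, ≤ has no infinite antichain. Every such quasi-order is a finite union of upward directed sets [7]. Let β be their number. When a directed set is colored by finitely many residues, one color is cofinal. This proves the claim.

Now choose m > max(β,1) and a residue r outside the set given by the claim. Call a round *harmless* if it does not witness L(m,r).

In the product with 𝒟, let v be a vertex over σ and e an edge reachable from v. Then e lies on a path of harmless rounds from v to a vertex over σ. To obtain one, take any path from v that ends with e. Replace each full path completed before e as in the claim. After e, return to *start* without any further step into *end*.

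There are finitely many vertices over σ, and every reachable vertex can reach one. So some reachable vertex over σ lies in a BSCC. By the same replacement, it is reachable through harmless rounds. From there, traverse every edge of the BSCC infinitely often, again through harmless rounds. This run is repeatedly plain and violates L(m,r). It is transition-fair for 𝒟, and hence for each factor of 𝒟. ∎

### 6.2 Diagonalization

*Proof of Thm. 3.* From a Turing machine index e we can compute a counter machine M_e with the following property. If machine e, on empty input, outputs a pair (m,r) with m ≥ 2, then M_e halts and T(M_e) ≡ r (mod m).

To achieve this, M_e simulates machine e and increments an extra counter h before each of its steps. The sum of its counters thus stays at most 2h. It then clears all counters except those holding m, r and h. Finally, it trades each unit of h for m units added to r, always decrementing before it increments. Its peak is the final sum m+r+mh.

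Suppose the problem of the theorem were decidable. By Kleene's recursion theorem, there is a machine e that does the following. It constructs P_M for M = M_e, and uses the decision procedure to search for m ≥ 2 and r such that some fair run of P_M violates L(m,r). It outputs the first pair found.

The search succeeds by Lemma 8. So M halts with T(M) ≡ r (mod m). By Lemma 7, every fair run satisfies L(m,r), a contradiction. ∎

## 7 Related Work

### 7.1 Fairness

The closest works are [1,2], whose scope our results delimit, and the probabilistic semantics for TSO in [3]. The notion of α-fairness goes back to Pnueli and Zuck [11]. Varacca and Völzer [13] relate fairness to topological and probabilistic largeness.

It is known that transition fairness and random choice give different verdicts. Aminof, De Giacomo and Rubin [4] study the difference in planning, where both problems are decidable. Waldburger et al. [14] point it out for population protocols. Fig. 1 is an example of the same kind as theirs. What is new here is that every property exhibiting the difference loses both decidability and the cutoff under weak memory.

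Lahav et al. [9] propose a declarative memory fairness that does not require plain configurations to recur. Our lower bounds retain the stronger requirement of [1].

### 7.2 Undecidability

The use of a second process to turn store buffers into a lossy channel is due to Atig et al. [5], who derive the undecidability of repeated reachability without fairness. Further undecidability results for TSO concern progress conditions of libraries [15] and games with fairness constraints [12]. None of these assumes repeated plainness together with transition fairness, under which repeated reachability is decidable [2].

The budget construction of Sec. 4.3 comes from undecidability proofs for boundedness in reset nets and lossy counter machines [6,10]. Inclusion of reachability sets also motivates the lower bound for hyperproperties in [14]. There the alternation of quantifiers is written in the formula, whereas in Prop. 3 the fairness assumption supplies it.

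## 8 Future Work and Perspective

### 8.1 Future Work

On jumping machines, the proof of Thm. 3 works for every f ≥ 1. On stepping machines it uses an automaton with 2n+1 states, and we have not settled all smaller bounds. We have also treated TSO and PSO only in their store-buffer form. The speculative transaction buffers of [1] record more, and would need a wider definition of relay machines.

### 8.2 Perspective

The move from transition fairness in [2] to α-fairness in [1] might appear to be a convenience of the product construction. Our results show that it is needed for the conclusions themselves. Under transition fairness, the reduction to reachability and the cutoff survive exactly for those properties on which the move makes no difference.
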